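# The exact order of convergence of viscosity approximation methods under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the viscosity method, with a $\rho$-contraction $f$ and step sizes $\alpha_n$, converge to a point $q$ of the fixed-point set $F$ in a Hilbert space. Let $\omega(\varepsilon)$ be the largest distance from $q$ to a point of $F$ that satisfies the variational inequality for $P_Ff(q)$ up to $\varepsilon$. Suppose that $\alpha_n\downarrow0$ and $\limsup(1/\alpha_{n+1}-1/\alpha_n)<1-\rho$. For strongly quasi-nonexpansive operators with a linear error bound, we prove that the error is $O(\alpha_n+\omega(\alpha_n))$. For every closed convex set $F$ and every value $f(q)\notin F$, the tail supremum of the error has exactly this order for one firmly nonexpansive operator with a linear error bound. Both statements extend to nonexpansive operators with a Hölder error bound of exponent $\theta$, with $\alpha_n^\theta$ in place of $\alpha_n$. In the linear case, the worst-case order is $\sqrt{\alpha_n}$ for a disc and $\alpha_n^{\max\{1/p,\,1-1/p\}}$ at the vertex of the region $t\le-|s|^p$. For a polyhedron, it is $\alpha_n$ or $\sqrt{\alpha_n}$ according as strict complementarity holds or fails. We apply the results to the split common fixed-point problem.

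**Mathematics Subject Classification.** 47H09, 47H10, 47J25, 65J15.

**Keywords.** Viscosity approximation, Halpern iteration, Strongly quasi-nonexpansive operator, Error bound, Split common fixed-point problem.

## 1. Introduction

Let $H$ be a real Hilbert space, $U:H\to H$ a quasi-nonexpansive operator with $F=Fix(U)$, and $f:H\to H$ a contraction with constant $\rho\in[0,1)$. The viscosity method of Moudafi [10], which contains Halpern's iteration [5], is

$$x_0\in H,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n. \tag{1.1}$$

Its target is the unique point $q$ with $q=P_Ff(q)$. Extending work of Maingé [8], Thong [14] proved that $x_n\to q$ if $U$ is strongly quasi-nonexpansive, $I-U$ is demiclosed at zero, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. He then applied this theorem to the split common fixed-point problem of Censor and Segal [4].

The experiment that closes [14] compares $\alpha_n=(n+1)^{-1}$ with $\alpha_n=(n+1)^{-0.1}$, and the slowly decaying sequence wins. There $F$ is a single point and $f(q)=q$. This suggests a question: *which feature of the solution set decides how fast the viscosity method converges?*

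Rates for the residual $\|x_n-Ux_n\|$ of a nonexpansive operator are well understood [7,12]. Rates for $\|x_n-q\|$ need an error bound. They were obtained recently by Barros, Guigues, Behling and Santos [1] for Halpern's iteration, and in [16] for viscosity iterations. These estimates bound $d(x_n,F)$ first and then lose a square root. For a linear error bound, constant $f$ and $\alpha_n=1/(n+1)$, the conclusion in [16] is $d(x_n,F)=O(n^{-1})$ and $\|x_n-q\|=O(n^{-1/2})$.

In this paper, we find out how much of this loss is real. Put $u=f(q)$ and

$$\Psi(x)=\sup_{z\in F}\langle u-x,z-x\rangle,\qquad \omega(\varepsilon)=\sup\{\|x-q\|:x\in F,\ \Psi(x)\le\varepsilon\},\qquad \Omega(\varepsilon)=\varepsilon+\omega(\varepsilon). \tag{1.2}$$

The points with $\Psi(x)\le\varepsilon$ are inexact projections of $u$, of a kind familiar from proximal methods [13]. The function $\Omega$ depends only on $F$ and $u$.

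Under a mild condition on the step sizes, Theorem 3.1 replaces the square root by $\Omega$ for every quasi-nonexpansive operator. Theorem 3.3 shows that, for each individual pair $(F,u)$ with $u\notin F$, nothing smaller will do, even for firmly nonexpansive operators. Section 4 evaluates $\Omega$. The outcome is not monotone in the curvature of $F$: round boundaries are the worst, while both flatter and sharper ones are better. Sections 5 and 6 return to the split problem and to the experiment in [14].

## 2. Preliminaries

We write $d(x,F)$ for the distance from $x$ to $F$, $N_F(q)$ for the normal cone, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Standard facts of convex analysis can be found in [2].

**Definition 2.1** Let $U:H\to H$ have $F=Fix(U)\ne\emptyset$.

- $U$ is *quasi-nonexpansive* if $\|Ux-z\|\le\|x-z\|$ for all $x\in H$, $z\in F$. The set $F$ is then closed and convex.
- $U$ is *strongly quasi-nonexpansive* if, for some $\nu>0$, $\|Ux-z\|^2\le\|x-z\|^2-\nu\|x-Ux\|^2$ for all $x\in H$, $z\in F$.
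- $U$ is *firmly nonexpansive* if $\|Ux-Uy\|^2\le\langle Ux-Uy,x-y\rangle$ for all $x,y\in H$. It is then nonexpansive and strongly quasi-nonexpansive.
- $U$ has an *error bound of exponent* $\theta\in(0,1]$ if on each bounded set $d(x,F)\le\tau\|x-Ux\|^\theta$ for some $\tau>0$. The bound is *linear* if $\theta=1$.

In all proofs involving $\omega$, we translate so that $q=P_Fu=0$, and we put

$$\sigma(b)=\sup_{z\in F}\langle b,z\rangle,\qquad \phi(x)=-\langle u,x\rangle .$$

Then $\sigma\ge0$, $\sigma(u)=0$, $\phi\ge0$ on $F$, and

$$\Psi(x)=\sigma(u-x)+\phi(x)+\|x\|^2. \tag{2.1}$$

**Lemma 2.2** *The function $\omega$ is nondecreasing, $\omega(\varepsilon)\le\sqrt\varepsilon$, and $\omega(t\varepsilon)\le t\,\omega(\varepsilon)$ for $t\ge1$.*

*Proof* By (2.1), $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(x)\ge\|x\|^2$ on $F$. In particular, $\Psi(x/t)\le\Psi(x)/t$. □

It is essential below that $\|e\|$ has coefficient one in the next lemma.

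**Lemma 2.3** *Let $q=0$, $p\in F$, $\sigma(b)<\infty$ and $e=p+b-u$. Then*

$$\|p\|\le\|e\|+2\omega\big(\sigma(b)+\phi(p)+\|p\|^2+\|e\|^2\big).$$

*Proof* Let $v=P_F(u-e)$ and $b'=u-e-v$. Then $\|v\|\le\|e\|$ and $\sigma(b')=\langle b',v\rangle$. Hence

$$\sigma(b')+\phi(v)=-\langle e+v,v\rangle\le\tfrac14\|e\|^2 .$$

The point $x=(p+v)/2$ lies in $F$, and $u-x=(b+b')/2$. By (2.1) and convexity,

$$\Psi(x)\le\tfrac12\big(\sigma(b)+\phi(p)\big)+\tfrac18\|e\|^2+\tfrac12\big(\|p\|^2+\|e\|^2\big).$$

It remains to note that $\|p\|\le\|v\|+2\|x\|$. □

**Lemma 2.4** *Let $k>\delta\ge0$, $B\ge0$, $a_n\ge0$ and $t_n>0$. Suppose that, for $N\le n<N'$, we have $0\le k\alpha_n\le1$ and*

$$t_{n+1}\ge(1-\delta\alpha_n)t_n,\qquad a_{n+1}\le(1-k\alpha_n)a_n+B\alpha_nt_n .$$

*Then $a_n\le Mt_n$ for $N\le n\le N'$, where $M=\max\{a_N/t_N,\ B/(k-\delta)\}$.*

*Proof* If $a_n\le Mt_n$, then $a_{n+1}\le M(1-\delta\alpha_n)t_n\le Mt_{n+1}$. □

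**Lemma 2.5** [15] *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

A map $g$ is firmly nonexpansive if and only if $I-2g$ is nonexpansive. Hence Lemma 2.5 also holds for firmly nonexpansive maps.

## 3. Main results

**Theorem 3.1** *Let $U$ be quasi-nonexpansive, and let $\{x_n\}$ be given by (1.1), where $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Let $\{\varepsilon_n\}$ and $\{r_n\}$ be positive sequences, with $\{\varepsilon_n\}$ nonincreasing, that satisfy the following conditions:*

*(a) $\alpha_n+d(x_n,F)=O(\varepsilon_n)$ and $\Omega(\varepsilon_n)=O(r_n)$;*

*(b) for some $\delta\in[0,1-\rho)$ and all large $n$,*

$$\varepsilon_{n+1}\ge(1-2\delta\alpha_n)\varepsilon_n,\qquad r_{n+1}\ge(1-\delta\alpha_n)r_n .$$

*Then $\|x_n-q\|=O(r_n)$.*

*Proof* Let $q=0$, $y_n=Ux_n$ and $h_n=f(x_n)-u$. Then $\|y_n\|\le\|x_n\|$ and $\|h_n\|\le\rho\|x_n\|$. Consequently $\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|/(1-\rho)\}$, and $\{x_n\}$ is bounded.

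Fix $N$ such that (b) and $\alpha_n\le1/4$ hold for $n\ge N$, and consider only such $n$. In particular, $\varepsilon_n\le2\varepsilon_{n+1}$. The constants $C,C_1,C_2$ below depend neither on $n$ nor on the number $K$ of Step 3.

**Step 1** *The square-root estimate.* We have $\langle u,y_n\rangle\le\|u\|\,d(y_n,F)\le\|u\|\,d(x_n,F)\le C\varepsilon_n$. Expanding (1.1), we get

$$\|x_{n+1}\|^2\le(1-\alpha_n)^2\|y_n\|^2+2\rho\alpha_n\|x_n\|^2+C\alpha_n\varepsilon_n. \tag{3.1}$$

Thus $\|x_{n+1}\|^2\le(1-2(1-\rho)\alpha_n)\|x_n\|^2+C\alpha_n\varepsilon_n$, and Lemma 2.4 gives

$$\|x_n\|^2\le C\varepsilon_n. \tag{3.2}$$

**Step 2** *An approximate normal vector.* Quasi-nonexpansiveness is equivalent to $2\sigma(x-Ux)\le\|x\|^2-\|Ux\|^2$ for all $x$. Define

$$b_N=u,\qquad b_{n+1}=(1-2\alpha_n)b_n+\alpha_nu+(1-\alpha_n)(x_n-y_n),$$

and put $E_n=2\sigma(b_n)+\|x_n\|^2$. We use the sublinearity of $\sigma$ and $\sigma(u)=0$, and then (3.1) and (3.2), to obtain

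$$\begin{aligned}E_{n+1}&\le2(1-2\alpha_n)\sigma(b_n)+(1-\alpha_n)\big(\|x_n\|^2-\|y_n\|^2\big)+\|x_{n+1}\|^2\\&\le(1-2\alpha_n)E_n+C\alpha_n\varepsilon_n .\end{aligned}$$

By Lemma 2.4,

$$\sigma(b_n)\le C\varepsilon_n. \tag{3.3}$$

The vectors $e_n=x_n+b_n-u$ satisfy $e_N=x_N$ and $e_{n+1}=(1-2\alpha_n)e_n+\alpha_n(x_n+h_n)$. Hence

$$\|e_{n+1}\|\le(1-2\alpha_n)\|e_n\|+(1+\rho)\alpha_n\|x_n\|. \tag{3.4}$$

By (3.2) and Lemma 2.4 with $t_n=\sqrt{\varepsilon_n}$, we also have $\|e_n\|^2\le C\varepsilon_n$.

**Step 3** *The distance to a thin cap of $F$.* Let $K\ge1$, and put

$$F_n=\{z\in F:\phi(z)\le K\varepsilon_n\},\qquad p_n=P_{F_n}x_n,\qquad D_n=\|x_n-p_n\| .$$

Since $0\in F_n$, both $\|p_n\|$ and $D_n$ are at most $\|x_n\|$. The point $p'=(\varepsilon_{n+1}/\varepsilon_n)p_n$ belongs to $F_{n+1}$, and $\|p'-p_n\|\le2\alpha_n\|x_n\|$. By (3.2),

$$\|y_n-p'\|^2\le\|x_n-p'\|^2\le D_n^2+C\alpha_n\varepsilon_n$$

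and

$$\begin{aligned}\langle f(x_n)-p',x_{n+1}-p'\rangle&=\phi(p')-\phi(x_{n+1})+\langle h_n-p',x_{n+1}-p'\rangle\\&\le K\varepsilon_{n+1}-\phi(x_{n+1})+C\varepsilon_n .\end{aligned}$$

Apply the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $a=(1-\alpha_n)(y_n-p')$ and $b=\alpha_n(f(x_n)-p')$. It gives

$$D_{n+1}^2\le(1-\alpha_n)^2D_n^2+2\alpha_n\big[(K+C_1)\varepsilon_{n+1}-\phi(x_{n+1})\big].$$

If the bracket is nonpositive, then $D_{n+1}\le(1-\alpha_n)D_n$. Otherwise, by (a), the point $z=P_Fx_{n+1}$ satisfies $\phi(z)\le(K+C_2)\varepsilon_{n+1}$. Then $Kz/(K+C_2)\in F_{n+1}$, and $\|z\|\le\|x_{n+1}\|$. In both cases,

$$D_{n+1}\le\max\Big\{(1-\alpha_n)D_n,\ C\varepsilon_{n+1}+\frac{C_2}K\|x_{n+1}\|\Big\}. \tag{3.5}$$

**Step 4** *Conclusion.* Let $M_n=\max_{N\le k\le n}\|x_k\|/r_k$. Lemma 2.4 applied to (3.4), and induction in (3.5), give

$$\|e_n\|\le\Big(C+\frac{1+\rho}{2-\delta}M_n\Big)r_n,\qquad D_n\le\Big(C+\frac{C_2}KM_n\Big)r_n .$$

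We apply Lemma 2.3 to $p_n$ and $b_n$, for which $\|e\|\le\|e_n\|+D_n$. By Steps 1 and 2, the argument of $\omega$ is at most $C_K\varepsilon_n$ for some constant $C_K\ge1$ depending on $K$. Lemma 2.2 yields

$$\|x_n\|\le\|e_n\|+2D_n+2C_K\,\omega(\varepsilon_n).$$

Therefore

$$M_n\le C_K'+\Big(\frac{1+\rho}{2-\delta}+\frac{2C_2}K\Big)M_n .$$

Since $\delta<1-\rho$, the coefficient of $M_n$ on the right is less than one for large $K$. Hence $\{M_n\}$ is bounded. □

From now on, we assume that

$$\alpha_n\in(0,1),\qquad\alpha_n\downarrow0,\qquad\kappa:=\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\infty. \tag{3.6}$$

For example, $\kappa=0$ if $\alpha_n=(n+2)^{-a}$ with $0<a<1$, and $\kappa=1/c$ if $\alpha_n=c/(n+n_0)$. For $\kappa'>\kappa$, $t>0$ and all large $n$, we have

$$\alpha_{n+1}^t\ge(1+\kappa'\alpha_n)^{-t}\alpha_n^t\ge(1-t\kappa'\alpha_n)\alpha_n^t. \tag{3.7}$$

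**Theorem 3.2** *Let $U$ have an error bound of exponent $\theta$, and let (3.6) hold. Suppose that one of the following conditions is satisfied:*

*(a) $U$ is strongly quasi-nonexpansive, and $\eta:=\theta/(2-\theta)$;*

*(b) $U$ is nonexpansive, $\kappa<1-\rho$, and $\eta:=\theta$.*

*Then the sequence (1.1) has the following properties:*

*(i) if $\kappa\eta<1-\rho$, then $\|x_n-q\|=O(\Omega(\alpha_n^\eta))$;*

*(ii) if $\omega(\varepsilon)=O(\varepsilon^s)$ as $\varepsilon\to0$, where $s\in[\frac12,1]$, and $\kappa\eta s<1-\rho$, then $\|x_n-q\|=O(\alpha_n^{\eta s})$.*

*Proof* Let $\varepsilon_n=\alpha_n^\eta$. For (i), take $s=1$ and $r_n=\Omega(\varepsilon_n)$. For (ii), take $r_n=\varepsilon_n^s$. Choose $\kappa'>\kappa$ with $\delta:=\kappa'\eta s<1-\rho$. Condition (b) of Theorem 3.1 follows from (3.7) and Lemma 2.2. It remains to show that $d_n:=d(x_n,F)=O(\varepsilon_n)$. Recall that $\{x_n\}$ is bounded.

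In case (a), we have $d(Ux_n,F)^2\le d_n^2-\nu(d_n/\tau)^{2/\theta}$. Hence, for some $c>0$,

$$d_{n+1}\le d_n-c\,d_n^{1/\eta}+C\alpha_n .$$

If $c\,d_n^{1/\eta}\ge(C+2\sup_kd_k)\alpha_n$, then $d_{n+1}\le(1-2\alpha_n)d_n$. Otherwise $d_{n+1}\le C'\varepsilon_{n+1}$. Since $\varepsilon_{n+1}\ge(1-2\alpha_n)\varepsilon_n$ for large $n$, induction gives $d_n=O(\varepsilon_n)$.

In case (b), we use the usual residual argument (see [12]). We may assume that $\kappa'<1-\rho$. For $a_n=\|x_{n+1}-x_n\|$ and large $n$,

$$a_{n+1}\le(1-(1-\rho)\alpha_{n+1})a_n+C(\alpha_n-\alpha_{n+1})\le(1-(1-\rho)\alpha_n)a_n+C'\alpha_n^2 .$$

By Lemma 2.4, $a_n=O(\alpha_n)$. Thus $\|x_n-Ux_n\|=O(\alpha_n)$, and $d_n=O(\alpha_n^\theta)$. □

By Lemma 2.2, the choice $s=\frac12$ is always allowed. It gives the square-root estimates of the type found in [1,16]. The estimate of $d_n$ in case (a) is also of the type found there.

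Next we prove the matching lower bound. The use of Lemma 2.5 to produce worst-case operators is borrowed from performance estimation [7,11]. Here the data are prescribed on infinitely many scales, so that one operator serves for all $n$.

**Theorem 3.3** *Let $F\subset H$ be nonempty, closed and convex. Let $u\notin F$, $q=P_Fu$ and $\theta\in(0,1]$. There is a firmly nonexpansive operator $U$, with $Fix(U)=F$ and an error bound of exponent $\theta$, that has the following property. For every contraction $f$ with $f(q)=u$, every $x_0$, and every $\{\alpha_n\}$ satisfying (3.6), there is $c>0$ such that*

$$\sup_{k\ge n}\|x_k-q\|\ge c\,\Omega(\alpha_n^\theta)\quad\text{for all }n .$$

*Proof* Let $q=0$. By Lemma 2.2, a dilation changes $\Omega$ only by bounded factors, so we may assume that $\|u\|=1$. For $j\ge1$, put

$$\varepsilon_j=1000^{-j},\qquad\lambda_j=\tfrac14\varepsilon_j^{1/\theta-1},\qquad t_j=\lambda_j\varepsilon_j .$$

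**Step 1** *Tilted half-spaces.* By Lemma 2.2, there is $\xi_j\in F$ with $\Psi(\xi_j)\le\varepsilon_j/4$ and $\|\xi_j\|\ge\omega(\varepsilon_j)/8$. Let $w_j=u-\xi_j$, so that $\|w_j\|\ge1$, and put

$$v_j=w_j/\|w_j\|,\qquad G_j=\{z:\langle w_j,z\rangle\le\sigma(w_j)\}\supset F .$$

Let $\Pi_j$ be the projection onto the boundary hyperplane of $G_j$. The distances from $0$ and $\xi_j$ to this hyperplane are $\sigma(w_j)/\|w_j\|$ and $\Psi(\xi_j)/\|w_j\|$. Both are at most $\varepsilon_j/4$. Hence

$$\|\Pi_j(s\xi_j)-s\xi_j\|\le\varepsilon_j/4\quad(0\le s\le1),\qquad u=\Pi_j\xi_j+\ell_jv_j, \tag{3.8}$$

where $1-\varepsilon_j/4\le\ell_j=d(u,G_j)\le1$. Define

$$Y_j=\{x:d(x,F)=10\varepsilon_j\},\qquad Z_j=\{\Pi_j(s\xi_j)+av_j:0\le s\le1,\ \varepsilon_j/4\le a\le\varepsilon_j\}.$$

For $x\in Z_j$, we have $d(x,G_j)=a$ and $a\le d(x,F)\le2a$.

**Step 2** *The operator.* On the disjoint pieces $F$, $Y_j$ and $Z_j$, set $g(x)=\lambda(x-P_Gx)$, where $(\lambda,G)$ equals $(0,F)$, $(\lambda_j,F)$ and $(\lambda_j,G_j)$, respectively. On each piece, $g$ is firmly nonexpansive.

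Let $x,x'$ belong to different pieces, with data $(\lambda,G)$ and $(\lambda',G')$. Put $a=d(x,G)$ and $a'=d(x',G')$. After exchanging the points if necessary, we have $a\ge10a'$ and $\lambda\ge\lambda'$. Moreover, $d(x',G)\le d(x',F)\le2a'$, and likewise $d(x,G')\le2a$. The convexity of the distance functions gives

$$\langle x-x',g(x)-g(x')\rangle\ge\lambda a(a-2a')+\lambda'a'(a'-2a)\ge0.6\,\lambda a^2 .$$

On the other hand, $\|g(x)-g(x')\|^2\le1.21\,\lambda^2a^2\le0.6\,\lambda a^2$, because $\lambda\le1/4$. Thus $g$ is firmly nonexpansive on the union of the pieces. Extend it to $H$ by Lemma 2.5, and put $U=I-g$.

We claim that

$$d(x,F)\ge10\varepsilon_j\ \Longrightarrow\ \|g(x)\|\ge10t_j,\qquad d(x,F)<10\varepsilon_j\ \Longrightarrow\ \|g(x)\|\le10t_j. \tag{3.9}$$

For the first implication, apply the monotonicity of $g$ to $x$ and the point of $Y_j$ on the segment $[P_Fx,x]$.

For the second, suppose that $g(x)\ne0$. Since $\langle g(x),x-z\rangle\ge0$ for $z\in F$, we have $d(x+sg(x),F)\ge s\|g(x)\|$. So $x'=x+sg(x)\in Y_j$ for some $s>0$. Monotonicity then gives $\|g(x)\|\le\|g(x')\|=10t_j$.

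The first implication in (3.9) shows that $Fix(U)=F$ and that $U$ has an error bound of exponent $\theta$.

**Step 3** *A window of indices.* Fix $\kappa'>\kappa$, and let $j$ be large. Let $N$ be the first index with $\alpha_N\le t_j$, and $N'$ the first with $\alpha_{N'}<t_j/2$. By (3.7), $\alpha_N\ge\frac23t_j$, and

$$\frac43\le\frac{\alpha_N}{\alpha_{N'}}\le\exp\Big(\kappa'\sum_{k=N}^{N'-1}\alpha_k\Big).$$

Therefore

$$1-\prod_{k=N}^{N'-1}(1-\alpha_k)\ge c_0:=1-(3/4)^{1/\kappa'}>0. \tag{3.10}$$

Put $R=\sup_{k\ge N}\|x_k\|$. We show that

$$R\ge\varepsilon_j/100. \tag{3.11}$$

Suppose that $R<\varepsilon_j/100=10\varepsilon_{j+1}$. For $N\le k<N'$, (3.9) gives $\|g(x_k)\|\le10t_{j+1}\le\alpha_k/50$. Also $\langle u,f(x_k)\rangle\ge1-R$. Hence

$$\langle u,x_{k+1}\rangle\ge(1-\alpha_k)\langle u,x_k\rangle+\alpha_k/2 .$$

By (3.10), $R\ge-R+c_0/2$, which is false for large $j$. This proves (3.11).

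**Step 4** *A comparison orbit.* Define

$$z_N=\Pi_j0+\varepsilon_jv_j,\qquad z_{k+1}=\alpha_ku+(1-\alpha_k)Uz_k\quad(N\le k<N').$$

If $z_k=\Pi_j(s_k\xi_j)+a_kv_j\in Z_j$, then by (3.8) the point $z_{k+1}$ has the same form, with

$$s_{k+1}=\alpha_k+(1-\alpha_k)s_k,\qquad a_{k+1}=\alpha_k\ell_j+(1-\alpha_k)(1-\lambda_j)a_k .$$

Since $\lambda_j\varepsilon_j/2\le\alpha_k\le\lambda_j\varepsilon_j$ and $\ell_j-a_k\ge1/2$, we have

$$\varepsilon_j/4\le(1-\lambda_j)a_k+\alpha_k(\ell_j-a_k)\le a_{k+1}\le\lambda_j\varepsilon_j+(1-\lambda_j)\varepsilon_j=\varepsilon_j .$$

So the comparison orbit stays in $Z_j$. By (3.10), $s_{N'}\ge c_0$, and (3.8) gives

$$\|z_N\|\le\tfrac54\varepsilon_j,\qquad\|z_{N'}\|\ge c_0\|\xi_j\|-\tfrac54\varepsilon_j .$$

As $U$ is nonexpansive and $\|f(x_k)-u\|\le R$,

$$\|x_{k+1}-z_{k+1}\|\le\alpha_kR+(1-\alpha_k)\|x_k-z_k\| .$$

Hence $\|x_{N'}-z_{N'}\|\le R+\frac54\varepsilon_j$, and so $c_0\|\xi_j\|\le2R+\frac52\varepsilon_j$. Together with (3.11), this gives $R\ge c\,\Omega(\varepsilon_j)$, with $c>0$ independent of $j$.

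Given a large $n$, take the least $j$ with $t_j<\alpha_n$. Then $N>n$ and $\varepsilon_j\ge\alpha_n^\theta/1000$, so the assertion follows from Lemma 2.2. The finitely many remaining $n$ are covered by decreasing $c$. □

**Corollary 3.4** *Fix $F$ and $f$ with $f(q)\ne q$, and let (3.6) hold with $\kappa<1-\rho$. Among the operators with fixed-point set $F$, the worst-case order of $\sup_{k\ge n}\|x_k-q\|$ is exactly*

*(a) $\alpha_n+\omega(\alpha_n)$ for strongly quasi-nonexpansive operators with a linear error bound;*

*(b) $\alpha_n^\theta+\omega(\alpha_n^\theta)$ for nonexpansive operators with an error bound of exponent $\theta$.*

*In both cases, the order is attained by a firmly nonexpansive operator.*

Particular operators may, of course, be faster. We do not claim that Theorem 3.2(a) is sharp when $\theta<1$.

## 4. The geometry of the solution set

In this section, $F$ is nonempty, closed and convex, $q=P_Fu$, and $\varepsilon\to0$. We first characterize the case in which nothing is lost in passing from $d(x_n,F)$ to $\|x_n-q\|$.

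**Theorem 4.1** *We have $\omega(\varepsilon)=O(\varepsilon)$ if and only if there are a closed subspace $M$ and $r>0$ such that*

$$q+a\in F,\qquad u-q+b\in N_F(q)\qquad\text{for all }a\in M,\ b\in M^\perp\text{ with }\|a\|,\|b\|\le r. \tag{4.1}$$

*Proof* Let $q=0$, and suppose that (4.1) holds. Then $u\perp M$. For $x\in F$, we get $\sigma(u-x)\ge r\|P_Mx\|$ and $\phi(x)\ge r\|P_{M^\perp}x\|$. Hence $\Psi(x)\ge r\|x\|$.

Conversely, by Lemma 2.2, there is $r>0$ with $\omega(\varepsilon)\le\varepsilon/r$ for all $\varepsilon>0$. Thus $\Psi(x)\ge r\|x\|$ on $F$. Let $\psi(x)=\sigma(u-x)+\phi(x)$ on $F$, and $\psi=+\infty$ elsewhere. For $x\in F$ and $0<t<1$,

$$\psi(x)\ge\psi(tx)/t\ge r\|x\|-t\|x\|^2 .$$

So $\psi\ge r\|\cdot\|$. A direct computation shows that $\psi$ is the Fenchel conjugate of the nonnegative convex function

$$\chi(v)=\inf\{\sigma(u+b)+\phi(a):a\in F,\ b\in H,\ b-a=v\}.$$

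Therefore the lower semicontinuous hull of $\chi$ vanishes at every $v$ with $\|v\|\le r$. For such a $v$, there are $a_k\in F$ and $b_k\in H$ with $b_k-a_k\to v$ and $\sigma(u+b_k)+\phi(a_k)\to0$. Since

$$\langle a_k,b_k\rangle\le\sigma(u+b_k)+\phi(a_k), \tag{4.2}$$

both sequences are bounded. Passing to weak limits, we obtain $v=b-a$ with

$$a\in E:=\{a\in F:\phi(a)=0\},\qquad b\in B:=N_F(0)-u .$$

As in (4.2), $\langle a,b\rangle\le0$ for all $a\in E$ and $b\in B$.

Let $M$ be the closed convex cone generated by $E$. If $v\in M$ and $\|v\|\le r$, the decomposition gives $\|b\|^2=\langle b,v+a\rangle\le0$. Hence $-v=a\in E$. So $M$ is a subspace whose ball of radius $r$ lies in $E$, and $B\subset M^\perp$. If $v\in M^\perp$ and $\|v\|\le r$, then $a=b-v\in M\cap M^\perp$. Thus $v=b\in B$. □

**Corollary 4.2** *Let $F$ be an intersection of finitely many closed half-spaces. If $u-q$ lies in the relative interior of $N_F(q)$, then $\omega(\varepsilon)=O(\varepsilon)$. Otherwise $\omega(\varepsilon)=\sqrt\varepsilon$ for all small $\varepsilon$.*

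*Proof* Let $q=0$ and $N=N_F(0)$. The cone $N$ is finitely generated, and near $0$ the set $F$ coincides with the polar cone $N^\circ$. In the first case, (4.1) holds with $M=N^\perp$.

In the second case, the finitely generated cone $W=N+\mathbb Ru$ is not a subspace. Write $W=W_0+W_1$, where $W_0=W\cap(-W)$, and $W_1=W\cap W_0^\perp$ is nonzero and pointed. Let $w$ be the point of least norm in the convex hull of finitely many nonzero generators of $W_1$. Then $0\ne w\in W$ and $-w\in W^\circ=N^\circ\cap u^\perp$.

For small $t>0$, the point $x=-tw$ satisfies $x\in F$, $\phi(x)=0$ and $u-x\in N$. So $\Psi(x)=\|x\|^2$, and Lemma 2.2 completes the proof. □

The first case of Corollary 4.2 is strict complementarity. A similar square-root effect of degeneracy is known for interior-point trajectories [9].

In finite dimensions, the next theorem applies to almost every $u$, by Rademacher's theorem.

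**Theorem 4.3** *Let $P_F$ be Fréchet differentiable at $u$, with derivative $D$. If $D^2\ne D$, then $\omega(\varepsilon)\asymp\sqrt\varepsilon$. If $D^2=D$, then $\omega(\varepsilon)=o(\sqrt\varepsilon)$.*

*Proof* Let $q=0$. For $v\in H$, put $p(v)=P_F(u+v)$ and $b(v)=u+v-p(v)$. Then $p(v)=Dv+o(\|v\|)$, and

$$\sigma(b(v))+\phi(p(v))=\langle v-p(v),p(v)\rangle\le\|v\|^2, \tag{4.3}$$

where both terms on the left are nonnegative.

Suppose that $w=(D-D^2)v\ne0$ for some $v$. As $t\downarrow0$,

$$p:=p(t(I-D)v)=tw+o(t),\qquad b:=b(-tDv)=u-tw+o(t).$$

By (4.3), $\sigma(b)+\phi(p)=O(t^2)$. Lemma 2.3 gives $t\|w\|\le o(t)+2\omega(Ct^2)$. With Lemma 2.2, this proves the first assertion.

Suppose that $D^2=D$. Since $\|D\|\le1$, $D$ is an orthogonal projection. Fix $K>0$. Let $0\ne x\in F$ with $\Psi(x)\le\varepsilon$, and take $v=K\sqrt\varepsilon\,(I-2D)x/\|x\|$. Adding the inequalities

$$\langle x,v-p(v)\rangle\le\sigma(b(v))+\phi(x),\qquad-\langle x,p(v)\rangle\le\sigma(u-x)+\phi(p(v))$$

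and using (4.3), we get

$$\langle x,v-2p(v)\rangle\le\varepsilon+\langle v-p(v),p(v)\rangle=\varepsilon+o(\varepsilon).$$

Since $\|x\|\le\sqrt\varepsilon$, the left side equals $K\sqrt\varepsilon\,\|x\|+o(\varepsilon)$. All remainders are uniform in $x$. Hence $\limsup\omega(\varepsilon)/\sqrt\varepsilon\le1/K$, and $K$ is arbitrary. □

## 5. The split common fixed-point problem

Let $H_1,H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear, with $L=\|A^*A\|>0$. Let $S:H_1\to H_1$ be strongly quasi-nonexpansive. Let $T:H_2\to H_2$ be $\mu$-demicontractive with $0\le\mu<1$, that is,

$$\|Ty-z\|^2\le\|y-z\|^2+\mu\|y-Ty\|^2\quad\text{for all }y\in H_2,\ z\in Fix(T).$$

Suppose that $\Gamma=\{x\in Fix(S):Ax\in Fix(T)\}$ is nonempty. The algorithm of [14, Theorem 3.4] is

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(I+\gamma A^*(T-I)A\big)x_n,\qquad0<\gamma<\frac{1-\mu}L. \tag{5.1}$$

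**Corollary 5.1** *Let $S$ and $T$ have linear error bounds. Suppose that on each bounded set, for some $\tau>0$,*

$$d(x,\Gamma)\le\tau\big(d(x,Fix(S))+d(Ax,Fix(T))\big). \tag{5.2}$$

*Let (3.6) hold with $\kappa<1-\rho$, and let $q=P_\Gamma f(q)$. Then (5.1) satisfies*

$$\|x_n-q\|=O(\alpha_n+\omega(\alpha_n)),$$

*where $\omega$ is formed with $F=\Gamma$. If $Fix(S)$ and $Fix(T)$ are polyhedra, then (5.2) is automatic. If, in addition, $f(q)-q$ lies in the relative interior of $N_\Gamma(q)$, then $\|x_n-q\|=O(\alpha_n)$.*

*Proof* We verify the hypotheses of Theorem 3.2(a), along the lines of [3]. Put

$$V=I+\gamma A^*(T-I)A,\qquad U=SV,\qquad\Delta(x)=\|Ax-TAx\|+\|Vx-SVx\| .$$

For $z\in\Gamma$, [14, Lemma 2.9(b)] states that

$$\|Vx-z\|^2\le\|x-z\|^2-\gamma(1-\mu-\gamma L)\|Ax-TAx\|^2 .$$

Hence, for some $c>0$,

$$c\,\Delta(x)^2\le\|x-z\|^2-\|Ux-z\|^2. \tag{5.3}$$

On a bounded set, the error bounds and (5.2) give $d(x,\Gamma)\le C\Delta(x)$. For $z=P_\Gamma x$, the right side of (5.3) is at most $2d(x,\Gamma)\|x-Ux\|$. So $d(x,\Gamma)\le C'\|x-Ux\|$, and $Fix(U)=\Gamma$. Since $\|x-Ux\|\le C\Delta(x)$, (5.3) also shows that $U$ is strongly quasi-nonexpansive.

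The last two assertions follow from Hoffman's bound [6] and Corollary 4.2. □

By Theorem 3.3 with $T=I$, the first estimate cannot be improved for any solution set when $f(q)\ne q$. A firmly nonexpansive operator on $H_1$ is the resolvent of a maximal monotone operator [2]. So the same lower bound occurs for the split common null point algorithm of [14, Theorem 5.1].

## 6. Examples

**Example 6.1** Let $H=\mathbb R^2$, $1<p<\infty$, $p'=p/(p-1)$, and

$$F=\{(s,t):t\le-|s|^p\},\qquad u=(0,1),\qquad q=0 .$$

For $(s,t)\in F$, formula (2.1) reads

$$\Psi(s,t)=c_p|s|^{p'}(1+|t|)^{1-p'}+|t|+s^2+t^2,\qquad c_p>0 .$$

If $\Psi\le\varepsilon\le1$, then $|s|^p\le|t|\le\varepsilon$ and $|s|^{p'}\le C\varepsilon$. The points with $t=-|s|^p$ show that these restrictions are sharp up to constants. Hence

$$\omega(\varepsilon)\asymp\varepsilon^{\max\{1/p,\,1/p'\}} .$$

Conjugate exponents give the same order, and the parabola is the slowest case.

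**Example 6.2** Let $F$ be the ball of radius $r$ about the origin, $\dim H\ge2$ and $\|u\|>r$. The derivative of $P_F$ at $u$ is $r/\|u\|$ times the projection onto $u^\perp$. By Theorem 4.3, $\omega(\varepsilon)\asymp\sqrt\varepsilon$.

Table 1 collects the orders given by Corollary 3.4(a).

TABLE 1. Worst-case order under a linear error bound, for $f(q)\ne q$ and $\kappa<1-\rho$

| Solution set at $q$ | Order |
|---|---|
| Polyhedron, with strict complementarity | $\alpha_n$ |
| Polyhedron, without strict complementarity | $\alpha_n^{1/2}$ |
| Ball, in dimension at least two | $\alpha_n^{1/2}$ |
| Vertex of $t\le-\lvert s\rvert^p$ | $\alpha_n^{\max\{1/p,\,1-1/p\}}$ |

**Example 6.3** In the experiment of [14], the composite operator is $\mathrm{diag}(0.35,\,0.5)$ and $f(x)=x/3$. Both fix the origin, and $f$ is the stronger contraction. This is why larger step sizes help there.

Now replace $f$ by $x/3+u$ with $u\ne0$. From (1.1),

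$$\|x_{n+1}\|+\|x_n\|\ge\alpha_n\|u\| .$$

Here $\omega=0$, so the choice $\alpha_n=(n+1)^{-0.1}$ gives the exact order $n^{-0.1}$. For $\alpha_n=(n+1)^{-1}$, Theorem 3.2(ii) gives $O(n^{-s})$ for every $s<2/3$. The ranking observed in [14] is therefore reversed as soon as $f$ does not fix the solution.
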